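# A Short Proof of Convergence to Limit Cycles under Periodically Decreasing Matrix Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jerray and Fribourg gave conditions on an Euler trajectory that certify a limit cycle and a basin of attraction, even when the transverse matrix measure changes sign. We give a short proof of this result in their setting, with the properties that they use without proof listed as assumptions. Attraction follows from the variational equation, with an exponential rate and an asymptotic phase. Their theorem also bounds the long-time Euler error. For the standard transverse measure, we show that this bound is false with the stated constant, and we prove it with an amplification factor.

## I. Introduction

Let $f:\mathbb R^n\to\mathbb R^n$ be of class $C^1$, and let $\xi_y$ be the solution of

$$\dot x=f(x),\qquad x(0)=y. \tag{1}$$

A classical criterion for convergence to a limit cycle asks that the transverse measure $\mu^\perp$ of the Jacobian matrix be negative on a compact, connected, forward invariant set without equilibria. It is due to Borg [2] and Hartman and Olech [3]; see [4], [5] for other metrics.

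Jerray and Fribourg [1] allow $\mu^\perp$ to change sign. They surround an Euler trajectory of step $h$ with a tube whose radius $\delta(t)$ grows or shrinks according to local bounds on $\mu^\perp$. If the tube is wide enough and comes back inside its initial section $Y_0$, it contains a cycle $\Gamma$ [1, Theorem 1]. Their main theorem [1, Theorem 2] states that $\Gamma$ attracts $Y_0$ if, in addition, $\delta(t)\to0$.

Their argument is the only one we know for this criterion. It estimates the Euler error by a case distinction and an induction over all steps, claiming

$$\tilde e_y(t)\le\max(\delta(t),Dh),\qquad D=M_{\mathcal C}\Big(\frac{2L}{\gamma a}+b+1\Big) \tag{2}$$

in notation recalled below. It concludes that solutions end up within $2Dh$ of $\Gamma$, and then discards this term because exact solutions do not depend on $h$. That last step would need the hypotheses for arbitrarily small $h$, whereas they are assumed for one value.

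The long-time Euler error can be avoided altogether. The growth rate of $\delta$ exceeds the transverse expansion rate by a fixed margin, so boundedness of $\delta$ already makes exact solutions contract transversally towards one another. Under assumptions (H1)–(H4) of Section III, all taken from [1], this note

- proves the existence and attraction statements of [1], using the Euler error for one round only (Theorems 1 and 2);
- shows that attraction is exponential, and that the numerical test [1, (28)] is needed at one point of $Y_0$ only (Theorem 2);
- proves (2) and its consequences with a corrected constant (Theorem 3).

We do not prove the error bounds [1, (23), (25), (26)] with the constant $D$, because Example 1 refutes them.

The ingredients are known. The differential inequality in Proposition 1 comes from [1], which adapts [7], and the use of Brouwer's theorem is also from [1]. The estimate of the normal part of a variation goes back to [2], [3]. Sliding the points of a path along their orbits is the method of [4]. Li and Muldowney [6] obtain an asymptotic phase near an orbit from the decay of transverse variations. None of these results is used without proof, apart from Brouwer's theorem.

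### Plan of the paper

Section II fixes the notation. Section III produces the cycle. Section IV proves attraction and then treats the Euler error. Section V closes the paper.

## II. Preliminaries

The norm $|\cdot|$ is Euclidean, $B(x,r)$ is a closed ball, and $J$ is the Jacobian matrix of $f$. The transverse measure is

$$\mu^\perp(x)=\max\{\langle J(x)v,v\rangle:\ |v|=1,\ v\perp f(x)\}.$$

In [1] it is described as the largest eigenvalue of $(J+J^\top)/2$ once the one in the direction of $f$ is discarded. That description presupposes that $f(x)$ is an eigenvector, and the two definitions then agree.

The Euler trajectory is the polygon $\tilde x(t)$ with $\tilde x(0)=\tilde x_0$ and velocity $f(\tilde x_{i-1})$ on the step $I_i=[(i-1)h,ih]$, where $\tilde x_i=\tilde x(ih)$. Let $\tilde M_i$ bound $|f(\tilde x(t))|$ on $I_i$. Let $L$ bound $\|J\|$ on a set containing the polygon and the solutions considered.

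## III. Existence of a limit cycle

Let $S(t)$ be the hyperplane through $\tilde x(t)$ orthogonal to $f(\tilde x(t))$. Fix $\delta_0>0$ and put

$$S_0=S(0),\qquad Y_0=B(\tilde x_0,\delta_0)\cap S_0,\qquad \ell(x)=\langle x-\tilde x_0,f(\tilde x_0)\rangle .$$

The polygon is supposed to return to $S_0$ in its initial direction. Its first return occurs at a time $\tilde R_1$, in step $N=\lceil\tilde R_1/h\rceil$. The first step moves away from $S_0$, so $N\ge2$.

We assume throughout that there are numbers $a_i,b_i,\Lambda_i$ such that the following hold for all $y\in Y_0$, $i\ge1$ and $t\in I_i$.

**(H1)** We have $\langle f(y),f(\tilde x_0)\rangle>0$. There is a clock $\Theta_y(t)$, continuous in $(y,t)$ and $C^1$ on each step, with $\Theta_y(0)=0$ and $0<a_i\le\dot\Theta_y\le b_i$, such that $x_y(t):=\xi_y(\Theta_y(t))$ lies in $S(t)$.

**(H2)** $\mu^\perp(x_y(t))\le\Lambda_i$.

**(H3)** $\langle f(x_y)-f(\tilde x),x_y-\tilde x\rangle\le\Lambda_i|x_y-\tilde x|^2$ at time $t$.

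**Definition 1** (from [1]). Fix $\gamma>0$. On step $i$, set

$$\sigma(t)=\begin{cases}\frac12a_i\Lambda_i&\text{if }\Lambda_i<-\gamma,\\[2pt] \frac32b_i\max(|\Lambda_i|,\gamma)&\text{otherwise,}\end{cases}\qquad\quad \varepsilon(t)=\frac{2L\tilde M_i}{\gamma a_i}\,h .$$

The radius, the sections and the tube are

$$\delta(t)=\delta_0\exp\int_0^t\sigma,\qquad \Delta(t)=B(\tilde x(t),\delta(t))\cap S(t),\qquad \mathcal C=\bigcup_{0\le t\le Nh}\Delta(t).$$

The Euler error is $\tilde e_y(t)=|x_y(t)-\tilde x(t)|$.

The last standing assumption says that $S_0$ lies between the two ends of step $N$.

**(H4)** $\ell\le0$ on $\Delta((N-1)h)$, and $\ell\ge0$ on $\Delta(Nh)$.

Both proofs below rest on the inequality

$$\dot\Theta_y\,(\Lambda_i+\gamma/2)\le\sigma\qquad\text{on step }i. \tag{3}$$

Indeed, if $\Lambda_i<-\gamma$ then $\Lambda_i+\gamma/2\le\Lambda_i/2<0$. Otherwise $\Lambda_i+\gamma/2\le\frac32\max(|\Lambda_i|,\gamma)$.

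*Remark 1.* (H1) is the synchronization of [1, (9) and Definition 1], with the transversality and continuity that go with its construction by the implicit function theorem. (H2) is the definition of $\Lambda_i$ in [1], where the bound is required on a whole enclosure $Z_i\subseteq\bigcup_{t\in I_i}S(t)$ of the points $x_y(t)$. (H3) and (H4) are asserted and used in [1] but not derived there, so we list them as assumptions.

(H3) is [1, (14)], the only case of [1, (10)] used in that paper. The version for all pairs of points of $Z_i$ cannot be kept. Applied to neighbouring points of one solution, it gives $\langle Jf,f\rangle\le\Lambda_i|f|^2$, hence $|f(x_y(t))|\le|f(y)|\,\delta(t)/\delta_0$. Then $\delta\to0$ would exclude a cycle through $Y_0$.

**Proposition 1.** *Assume (H1) and (H3). If $\kappa\ge1$ and $\varepsilon\le\kappa\delta$ on $(0,t_1)$, then $\tilde e_y\le\kappa\delta$ on $[0,t_1]$ for every $y\in Y_0$.*

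*Proof.* The vector $r=x_y-\tilde x$ is orthogonal to $f(\tilde x)$. By (H3) and (3), on step $i$,

$$\begin{aligned}\langle\dot r,r\rangle&=\dot\Theta_y\langle f(x_y)-f(\tilde x),r\rangle+\langle f(\tilde x)-f(\tilde x_{i-1}),r\rangle\\ &\le(\sigma-\gamma a_i/2)|r|^2+L\tilde M_ih|r| .\end{aligned}$$

Wherever $|r|>\varepsilon$, this is at most $\sigma|r|^2$. So $|r|/\delta$ is nonincreasing wherever it exceeds $\kappa$. It starts at a value at most $1$, and therefore never exceeds $\kappa$. ∎

**Theorem 1.** *Assume (H1)–(H4) and*

$$\varepsilon\le\delta\ \text{ on }(0,Nh),\qquad\qquad \Delta(t)\cap S_0\subseteq Y_0\ \text{ for }t\in I_N. \tag{4}$$

*Then the solutions from $Y_0$ remain in a compact set $\mathcal K\subseteq\mathcal C$ without equilibria. One of them, $\xi_{y^*}$, describes a periodic orbit $\Gamma$.*

The first condition in (4) is weaker than [1, (17)], and the second is [1, (18)].

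*Proof.* Proposition 1 with $\kappa=1$ gives $x_y(t)\in\Delta(t)$ for $t\le Nh$. By (H4), $\ell(x_y(t))$ has a zero $t_y\in I_N$. At any such zero, $x_y(t)\in Y_0$ by (4), so the derivative of $\ell(x_y(t))$ is positive by (H1). The zero is therefore unique. It is continuous in $y$, because its graph is compact.

Thus $y\mapsto x_y(t_y)$ maps $Y_0$ continuously into itself, and Brouwer's theorem gives a fixed point $y^*$. Each return takes a time $\Theta_y(t_y)\ge a_1h$. Hence the solutions from $Y_0$ stay forever in

$$\mathcal K=\{x_y(t):y\in Y_0,\ 0\le t\le Nh\}.$$

This compact set contains no equilibrium, because $Y_0$ contains none. ∎

## IV. Attractivity of the limit cycle

**Theorem 2.** *Assume (H1)–(H4), (4), and one of the following:*

*(a) $\delta$ is bounded on $[0,\infty)$ and $\inf_i a_i>0$;*

*(b) $\delta\le\delta_0$ on $I_N$.*

*Then there are a constant $C$ and phases $\varphi_y\in\mathbb R$ such that*

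$$|\xi_y(\tau)-\xi_{y^*}(\tau+\varphi_y)|\le Ce^{-\gamma\tau/2}\qquad(y\in Y_0,\ \tau\ge0). \tag{5}$$

*In particular, $\Gamma$ attracts $Y_0$ and is the only periodic orbit that meets it.*

Case (a) covers the hypothesis $\delta\to0$ of [1, Theorem 2], the bound on $a_i$ being [1, (20)]. Case (b) follows from the test [1, (28)] at the single point $\tilde x_0$.

*Proof.* All implied constants below are uniform over $Y_0$.

*Step 1: the average of $\mu^\perp$.* By (H2), (3) and a change of variable,

$$\int_0^{\Theta_y(t)}\big(\mu^\perp(\xi_y)+\gamma/2\big)\le\log\frac{\delta(t)}{\delta_0}.$$

In case (a), the right side is bounded above and $\Theta_y(t)\to\infty$. In case (b), cut the solution at the returns found in Theorem 1. Each complete round contributes at most $0$ to the integral, and the unfinished one at most $\max_{[0,Nh]}\log(\delta/\delta_0)$. In both cases

$$\int_0^\tau\mu^\perp(\xi_y)\le-\gamma\tau/2+O(1)\qquad(y\in Y_0,\ \tau\ge0). \tag{6}$$

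*Step 2: splitting a variation.* Let $y_s=y^*+s(y-y^*)\in Y_0$ for $s\in[0,1]$. Evaluate $f$ and $J$ at $\xi_{y_s}(\tau)$, and write

$$\partial_s\xi_{y_s}(\tau)=\beta f+u,\qquad \beta\in\mathbb R,\quad u\perp f.$$

Both $\partial_s\xi_{y_s}$ and $f$ solve $\dot w=Jw$, so $\dot u=Ju-\dot\beta f$. Taking the product with $u$, and differentiating $\langle u,f\rangle=0$, we get

$$\langle\dot u,u\rangle\le\mu^\perp|u|^2,\qquad \dot\beta\,|f|^2=\langle(J+J^\top)u,f\rangle .$$

The first relation and (6) give $u=O(e^{-\gamma\tau/2})$. On $\mathcal K$, the quantities $|f|$, $1/|f|$ and $\|J\|$ are bounded, so the second gives $\dot\beta=O(e^{-\gamma\tau/2})$. Hence

$$\beta=\beta_\infty(s)+O(e^{-\gamma\tau/2}),$$

where $\beta_\infty$ is continuous and $O(1)$.

*Step 3: removing the tangential part.* Put $\varphi(s)=\int_0^s\beta_\infty$. For $\tau>\max|\varphi|$,

$$\frac{d}{ds}\,\xi_{y_s}(\tau-\varphi(s))=(\beta-\beta_\infty)f+u=O(e^{-\gamma\tau/2}),$$

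the middle term being evaluated at time $\tau-\varphi(s)$. Integrating over $s\in[0,1]$ gives (5) for large $\tau$, with $\varphi_y=\varphi(1)$. Since $\mathcal K$ is bounded, enlarging $C$ covers the remaining times. ∎

*Remark 2.* In case (a), Theorem 1 serves only to supply the periodic point $y^*\in Y_0$ and bounds on $|f|$ and $1/|f|$ along the solutions. If these are known by other means, (H3), (H4) and (4) can all be dropped.

It remains to treat the statements of [1, Theorem 2] about the Euler trajectory. An error of order $h$ grows again whenever the flow expands. To account for this, define the amplification factor

$$A(t)=\frac{\delta(t)}{\min_{[0,t]}\delta}.$$

**Theorem 3.** *Assume (H1)–(H3), with $0<a\le a_i\le b_i\le b$ and $\tilde M_i\le M$ for all $i$. Put $D_0=2LM/(\gamma a)$.*

*(i) For all $y\in Y_0$ and $t\ge0$, we have $\tilde e_y(t)\le\max(\delta(t),A(t)D_0h)$.*

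*(ii) If $\delta\to0$ and $A\le\bar A$, then $\limsup_{t\to\infty}\tilde e_y(t)\le\bar AD_0h$. The same bound holds for $\limsup_{t\to\infty}\operatorname{dist}(\tilde x(t),\Gamma)$, for any periodic orbit $\Gamma$ through $Y_0$.*

*(iii) Suppose that the return times $0=\tilde R_0<\tilde R_1<\cdots\to\infty$ of the polygon satisfy*

$$\tilde R_{p+1}-\tilde R_p\le R',\qquad\int_{\tilde R_p}^{\tilde R_{p+1}}\sigma\le d<0\qquad(p\ge0). \tag{7}$$

*Then $\delta\to0$, and (ii) applies with $\bar A=e^{bLR'}$.*

*Proof.* For (i), take $\kappa=\max(1,D_0h/\min_{[0,t]}\delta)$ in Proposition 1. Part (ii) follows, taking $y\in\Gamma\cap Y_0$ for its second claim.

For (iii), (H2) gives $\Lambda_i\ge-L$, so $\sigma\ge-bL/2$. With $E=e^{bLR'/2}$, it follows that

$$\delta(\tilde R_p)/E\le\delta(t)\le E\,\delta(\tilde R_{p+1})\qquad\text{on }[\tilde R_p,\tilde R_{p+1}].$$

The sequence $\delta(\tilde R_p)$ decreases geometrically. Hence $\delta\to0$ and $A\le E^2$. ∎

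*Remark 3.* In [1], each round of the polygon is identified with the first round from a point of $Y_0$. Under that identification, [1, (22), (28)] give (7). The identification requires restarting the scheme at each return, which shortens one step per round and affects none of our estimates. Also, [1] takes for $M$ a bound $M_{\mathcal C}$ of $|f|$ on $\mathcal C$. Then $D_0<D$, and (i) gives (2) whenever $A(t)\le D/D_0$.

The following example plays no part in the proofs above. It shows that the amplification factor cannot be omitted.

**Example 1.** We construct a planar system that satisfies (H1)–(H4) and the hypotheses of [1, Theorem 2], with $\delta\to0$ and

$$\limsup_{t\to\infty}\operatorname{dist}(\tilde x(t),\Gamma)>Dh. \tag{8}$$

This contradicts [1, (26)], and hence [1, (23), (25)], which imply it. Below, $k$ is a large parameter. The constants $c>0$ and those in $O(\cdot)$ do not depend on $k$, while those in $O_k(\cdot)$ may.

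*The field.* Let $G(z)=(1-z_1-z_2,\,-z_2)$, so that $\langle DG\,v,v\rangle\le-|v|^2/2$. The orbit of $G$ through $0$ runs rightwards along the horizontal axis. Its orbit through $\tilde x_0=(0,2)$ has velocity $(-1,-2)$ there and turns strictly left. Choose a smooth convex closed curve $\Gamma$ containing an arc of each orbit around these two points. It meets the vertical axis only at these points.

Interpolate by a cutoff between $G$ and a field tangent to $\Gamma$. This gives a smooth field $F$ that has $\Gamma$ as a periodic orbit and equals $G$ outside a compact set disjoint from the vertical axis. For small $r\le1/10$, we have $F=G$ on

$$U=\{z:\ |z_1|\le2r(1+|z_2|)\}.$$

For small $r$, the disc $B_-=B(0,r)$ meets $\Gamma$ exactly in its horizontal diameter. So does some disc $B_+$ disjoint from $U$ and centred on the negative horizontal axis. Take smooth functions $\chi_\pm$ with values in $[0,1]$, supported inside $B_\pm$ and equal to $1$ at the centres. With $\psi(z_2)=k^{-3}\tanh(k^3z_2)$ and $e_2=(0,1)$, set

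$$g=F+(k\chi_+-k^2\chi_-)\,\psi\,e_2,\qquad f=\frac{g}{1+k^2\chi_-\psi'} .$$

Then $\Gamma$ is a periodic orbit of $f$, and

$$g=F+O(1/k),\qquad Dg=DF+(k\chi_+-k^2\chi_-)\,\psi'\,e_2e_2^\top+O(1/k).$$

On $B_-$, a unit vector $v\perp g$ has $v_2^2\ge1/2$. Multiplying a field by a positive function multiplies $\mu^\perp$ by that function. For large $k$, the measure of $f$ therefore satisfies

$$\mu^\perp\le-1/3\ \text{ on }U,\qquad \mu^\perp\le k+O(1)\ \text{ on }\mathbb R^2. \tag{9}$$

Moreover $L=O(k^5)$ on $\mathbb R^2$, and $|f|\le|F|+1$. A revolution along $\Gamma$ spends a time at least $ck^2$ in $B_-$ and a time $O(1)$ elsewhere. We fix $k$ large, then $\delta_0$ small, then $h$ small.

*The error.* Let $q$ be the signed distance to $\Gamma$, positive outside. Near $\Gamma$, it is smooth and convex, and $\langle\nabla q,f\rangle=\nu q$ with $\nu$ smooth and equal to $\mu^\perp$ on $\Gamma$. Exact solutions satisfy $\dot q=\nu q$, and Taylor's formula gives

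$$q(\tilde x_{i+1})=(1+h\nu(\tilde x_i))\,q(\tilde x_i)+h^2\rho_i .$$

Here $0\le\rho_i=O(1)$. Also $\rho_i\ge c$ near $\tilde x_0$, where the curvature is positive.

Solutions and polygons that start close to $\Gamma$ follow it for one period, over which $\int\nu\le-1$ by (9). So each period at least halves $|q|$, up to a term $O_k(h)$ for a polygon. By induction, the solutions from $Y_0$ stay within $O_k(\delta_0)$ of $\Gamma$ and converge to it, and $0\le q(\tilde x_i)=O_k(h)$ for all $i$.

In every round, $q(\tilde x_i)$ reaches at least $ch$ near $\tilde x_0$. From there to the exit from $B_+$, we have $\nu=k\chi_++O(1)$. Hence, with a smaller $c$,

$$\limsup_{t\to\infty}\operatorname{dist}(\tilde x(t),\Gamma)\ge c\,e^{ck}h. \tag{10}$$

*The hypotheses.* Differentiating the condition $x_y(t)\in S(t)$ gives

$$\dot\Theta_y\,\langle f(x_y),f(\tilde x)\rangle=\langle\dot{\tilde x},f(\tilde x)\rangle-\langle x_y-\tilde x,J(\tilde x)\dot{\tilde x}\rangle .$$

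Both points stay near $\Gamma$, and $S(t)$ is nearly normal to $\Gamma$. By continuity, $\tilde e_y=O_k(\delta_0+h)$ as long as the clock exists. The clock therefore continues forever with $\dot\Theta_y$ close to $1$, and (H1) holds with $a_i=1/2$ and $b_i=2$.

Take $\gamma=1/5$. Let $\Lambda_i=-1/4$ on the steps that lie in $B_-$, and $\Lambda_i=2k$ on the others. On the former, the line $S(t)$ is nearly vertical and lies entirely in $U$. By (9), $\Lambda_i\ge\mu^\perp+1/12$ on the whole line $S(t)$, for every step. This gives (H2), even on the enclosures $Z_i$ of [1]. The margin also gives (H3), since the chord $x_y-\tilde x$ is short and orthogonal to $f(\tilde x)$.

The two values of $\sigma$ are $-1/16$ and $6k$. Over a round from any point of $Y_0$, ending anywhere in its last step,

$$\int\sigma\le-ck^2+O(k)\le-1.$$

So [1, (28)] holds and $\delta\to0$. Return times are close to the period of $\Gamma$, which gives [1, (8), (21), (22)]. Condition [1, (17)] holds because its right side is $O_k(h)$, while $\delta$ is bounded below on the first round independently of $h$. Condition [1, (18)] holds because $|\tilde x-\tilde x_0|=O_k(h)$ and $\delta\le\delta_0/e$ on $I_N$.

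For (H4), note that $\tilde R_1/h$ is continuous in $h$ and tends to infinity as $h\to0$. We may thus take $\tilde R_1$ to be the midpoint of $I_N$. On the two end sections, we then have

$$\ell=\mp\tfrac h2|f(\tilde x_0)|^2+O_k(h^2+\delta_0h),$$

which has the required signs.

Finally, $M_{\mathcal C}=O(1)$, so $D=O(k^5)$. For large $k$, (10) gives (8). The argument is the same with or without restarts.

## V. Final Remarks

Under (H1)–(H4), the criterion of [1] separates into two parts. One round of the Euler trajectory traps the solutions from $Y_0$, and the margin $\gamma/2$ in (3) makes them converge. With condition (b) of Theorem 2, the assumptions are used on the first $N$ steps only, so the whole certificate is computed from a single round.
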